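\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\Prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\swap}{\mathrm{swap}(S)}
\newcommand{\tz}{\tilde{z}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tZ}{\tilde{Z}}
\newcommand{\tX}{\tilde{X}}

\title{A Direct Proof of Exchangeability for Hidden Markov Model Knockoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variable selection with knockoffs relies on synthetic covariates that can be
swapped with the real ones without changing their joint law. For covariates
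following a hidden Markov model (HMM), Sesia, Sabatti and Cand\`es gave an
efficient sampler with this property. Their proof identifies the sampler's main
step with a general sequential scheme, whose validity is a separate theorem. In
this paper, we show that both the identification and the general theorem can be
dispensed with. A one-line identity turns the joint law of the variables and
their knockoffs into a product of visibly symmetric factors. This proves the
full result, for the same algorithm and for observed and latent variables
jointly, with no restriction on the parameters of the HMM.
\end{abstract}

\section{Introduction}

\subsection{The need for exact knockoffs}

The method of knockoffs \cite{barber2015,candes2018} selects variables by
comparing each covariate with an artificial control. It bounds the false
discovery rate in finite samples, however the response depends on the
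covariates, provided that covariates and controls are pairwise exchangeable. In
genetic studies, where HMMs are a standard description of the covariates
\cite{scheet2006}, such controls are supplied by an algorithm of Sesia, Sabatti
and Cand\`es \cite{sesia2017}. It imputes the hidden chain, builds a knockoff of
that chain, and emits new observations from the result. Their main theorem
\cite[Theorem~1]{sesia2017} asserts that the output is exactly
exchangeable.\footnote{Numbered references to \cite{sesia2017} follow the arXiv
version of June 2017.}

\subsection{The ingredients of the existing proof}

The proof in \cite{sesia2017} has three layers.
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item The Sequential Conditional Independent Pairs (SCIP) scheme produces
  knockoffs for an arbitrary distribution. This is proved in \cite{candes2018},
  by induction on the number of knockoffs already drawn.
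\item For a Markov chain, the conditional laws required by SCIP agree with
  explicit recursive formulas. This is \cite[Proposition~1]{sesia2017}, proved
  by a second induction that tracks the variables on which each earlier draw
  depends.
\item Exchangeability passes from the hidden chain to its emissions.
\end{enumerate}
The last layer is short. The substance of the theorem, namely that the recursive
formulas yield an exchangeable pair, lies in the first two.

\subsection{Our contributions}

We replace (i) and (ii) by a single identity, equation \eqref{eq:key} below,
whose two sides are the same fraction grouped in two ways. Multiplying it along
the chain gives the joint law in closed form. The resulting proof is:
\begin{enumerate}[leftmargin=*]
\item \textbf{Direct.} We never determine the conditional law of a variable
  given the other variables and the earlier knockoffs. All swaps are handled at
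  once, by inspecting one formula.
\item \textbf{Self-contained.} No result about knockoffs is invoked. Besides the
  definition of the sampler, we only use the chain rule of probability.
\item \textbf{Fully general.} The chain may be inhomogeneous, and any of the
  initial, transition or emission probabilities may vanish.
\end{enumerate}
The whole argument is contained in Sections~\ref{sec:mc} and~\ref{sec:main}.
Statement (ii) is no longer needed, but it also follows from \eqref{eq:key}, as
shown in the Appendix.

\subsection{Related works}

The algorithms, the normalization functions $\N_j$ and the theorem are all due
to \cite{sesia2017}, and our treatment of the emissions is essentially the one
given there. The closest antecedent of our identity is the inductive step for
SCIP in \cite{candes2018}. There, the law after step $j$ is written as a
symmetric product of two evaluations of the preceding law, divided by a marginal
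of that law. Equation \eqref{eq:key} is a local and explicit counterpart of this
step, which can be checked without knowing the preceding law.

Bates et al.\ \cite[Theorem~1]{bates2021} characterize knockoff distributions by
two sequential conditions, one of which is that each step depend on the earlier
pairs only as unordered pairs. The same symmetry appears in our proof. Their
theorem can take the place of (i), but one must still verify its other
condition, which concerns the conditional laws computed in (ii). Gimenez,
Ghorbani and Zou \cite{gimenez2019a} extend (iii) to Bayesian networks, also by
multiplying the probabilities of the sampling steps. Their conclusion concerns
the observed variables, and they recover the HMM algorithm by taking the Markov
chain sampler as a valid input. Reusing the imputed hidden variables unchanged
gives knockoffs that are exchangeable for an immediate reason
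\cite{rosenblatt2019,berti2021}, but this is a different sampler. Finally,
\cite{sesia2020} extends the construction to groups of variables. We are not
aware of an earlier proof through the factorization \eqref{eq:joint}.

\section{Knockoff copies}

For two vectors $u,\tilde u$ of length $p$ and a set $S\subseteq\{1,\dots,p\}$,
let $(u,\tilde u)_{\swap}$ be the pair obtained by interchanging $u_j$ and
$\tilde u_j$ for all $j\in S$. A random vector $\tX$ is a \emph{knockoff copy}
of $X$ if
\[
  (X,\tX)_{\swap} \overset{d}{=} (X,\tX)
  \qquad\text{for every } S\subseteq\{1,\dots,p\}.
\]
For variable selection one also needs $\tX$ to be independent of the response
given $X$. This is automatic here, since the procedure reads only $X$ and fresh
randomness.

\section{The joint law for Markov chains}\label{sec:mc}

Let $Z=(Z_1,\dots,Z_p)$ be a Markov chain on a finite set $\mathcal{Z}$, with
initial distribution $q_1$ and transition probabilities $Q_j(k|l)$ from state
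$l$ at site $j-1$ to state $k$ at site $j$. To avoid treating the last site
separately, we append a dummy state $z_{p+1}=*$ and set $Q_{p+1}(*|l)=1$. Thus
\begin{equation}\label{eq:mc}
  \Prob{Z=z} = q_1(z_1)\prod_{j=1}^{p} Q_{j+1}(z_{j+1}|z_j).
\end{equation}
For two paths $z,\tz\in\mathcal{Z}^p$, define $g_1=q_1$ and, for $j=1,\dots,p$,
\begin{equation}\label{eq:rec}
  \N_j(k)=\sum_{l\in\mathcal{Z}} g_j(l)\,Q_{j+1}(k|l),
  \qquad
  g_{j+1}(k)=\frac{Q_{j+1}(k|z_j)\,Q_{j+1}(k|\tz_j)}{\N_j(k)},
\end{equation}
where $k$ ranges over $\mathcal{Z}$, or equals $*$ when $j=p$. Define also
\begin{equation}\label{eq:pi}
  \pi_j(l)=\frac{g_j(l)\,Q_{j+1}(z_{j+1}|l)}{\N_j(z_{j+1})},
  \qquad l\in\mathcal{Z}.
\end{equation}
A fraction with zero denominator is read as $0$. Since $\pi_j$ involves $\tz$
only through $\tz_1,\dots,\tz_{j-1}$, we can sample sequentially.

\begin{algorithm}[H]
\caption{Sampler for a Markov chain, given $Z=z$}\label{alg:mc}
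\begin{algorithmic}[1]
\For{$j=1$ \textbf{to} $p$}
  \State \textbf{compute} $g_j$ and $\N_j$ from \eqref{eq:rec}, and
         \textbf{draw} $\tz_j$ from $\pi_j$
\EndFor
\end{algorithmic}
\end{algorithm}

This is exactly Algorithm~2 of \cite{sesia2017}: substituting the expression for
$g_j$ into $\pi_j$ and $\N_j$ gives equations (4) and (5) of that paper. We have
only given a name to the factor $g_j$ that those equations share.

The algorithm is well defined whenever $\Prob{Z=z}>0$, because $g_j(z_j)$ stays
positive. This is true for $j=1$. If it is true for $j$, then
$\N_j(z_{j+1})\ge g_j(z_j)\,Q_{j+1}(z_{j+1}|z_j)>0$, so $\pi_j$ is a probability
distribution; any $\tz_j$ drawn from it has $Q_{j+1}(z_{j+1}|\tz_j)>0$, and
hence $g_{j+1}(z_{j+1})>0$.

The idea of the proof can already be seen for $p=2$. The probability of
observing $z$ and then drawing $\tz$ is
\[
  q_1(z_1)\,Q_2(z_2|z_1)\cdot
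  \frac{q_1(\tz_1)\,Q_2(z_2|\tz_1)}{\N_1(z_2)}\cdot
  \frac{g_2(\tz_2)}{\N_2(*)}
  \;=\;
  \frac{q_1(z_1)\,q_1(\tz_1)\;g_2(z_2)\,g_2(\tz_2)}{\N_2(*)} .
\]
The three factors that contain $z_2$ have combined into $g_2(z_2)$, the very
weight that the sampler gives to $\tz_2$. The same thing happens at every site
of a longer chain.

\begin{prop}[Joint law of a chain and its copy]\label{prop:joint}
Let $Z$ have law \eqref{eq:mc} and let $\tZ$ be drawn by
Algorithm~\ref{alg:mc}. For all $z,\tz\in\mathcal{Z}^p$,
\begin{equation}\label{eq:joint}
  \Prob{Z=z,\,\tZ=\tz} = g_{p+1}(*)\prod_{j=1}^{p} g_j(z_j)\,g_j(\tz_j).
\end{equation}
Moreover, the functions $g_1,\dots,g_{p+1}$ do not change when $(z,\tz)$ is
replaced by $(z,\tz)_{\swap}$, for any $S$.
\end{prop}

\begin{proof}
By \eqref{eq:rec} and \eqref{eq:pi},
\begin{equation}\label{eq:key}
  \boxed{\;Q_{j+1}(z_{j+1}|z_j)\;\pi_j(\tz_j) \;=\; g_j(\tz_j)\;g_{j+1}(z_{j+1}),\;}
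\end{equation}
as both sides equal
$g_j(\tz_j)\,Q_{j+1}(z_{j+1}|z_j)\,Q_{j+1}(z_{j+1}|\tz_j)/\N_j(z_{j+1})$.
Therefore, by the chain rule,
\[
  \Prob{Z=z,\,\tZ=\tz}
  = q_1(z_1)\prod_{j=1}^{p} Q_{j+1}(z_{j+1}|z_j)\,\pi_j(\tz_j)
  = g_1(z_1)\prod_{j=1}^{p} g_j(\tz_j)\,g_{j+1}(z_{j+1}),
\]
which is \eqref{eq:joint}. Finally, the paths enter the recursion
\eqref{eq:rec} only through the products $Q_{j+1}(k|z_j)\,Q_{j+1}(k|\tz_j)$, and
no swap changes these.
\end{proof}

Note that no factor has been cancelled, so the computation holds as written when
some probabilities are zero.

\section{Exchangeability for hidden Markov models}

\subsection{The main theorem}\label{sec:main}

A vector $X=(X_1,\dots,X_p)$, with entries in a finite set, follows an HMM with
hidden chain $Z$ and emission distributions $f_j$ if $Z$ has law \eqref{eq:mc}
and
\begin{equation}\label{eq:hmm}
  \Prob{X=x,\,Z=z}=\Prob{Z=z}\prod_{j=1}^{p} f_j(x_j|z_j).
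\end{equation}
The following procedure is Algorithm~3 of \cite{sesia2017}.

\begin{algorithm}[H]
\caption{Sampler for a hidden Markov model, given $X=x$}\label{alg:hmm}
\begin{algorithmic}[1]
\State \textbf{draw} $z$ from the conditional law of the hidden chain given $X=x$
\State \textbf{draw} $\tz$ by applying Algorithm~\ref{alg:mc} to $z$
\State \textbf{draw} $\tx_j$ from $f_j(\cdot\,|\tz_j)$, independently for $j=1,\dots,p$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Sesia, Sabatti and Cand\`es]\label{thm:main}
Suppose that $X$ follows the HMM \eqref{eq:hmm}, and let $Z,\tZ,\tX$ be drawn by
Algorithm~\ref{alg:hmm}. For every $S\subseteq\{1,\dots,p\}$,
\[
  \left((X,\tX)_{\swap},\,(Z,\tZ)_{\swap}\right)
  \overset{d}{=}
  \left((X,\tX),\,(Z,\tZ)\right).
\]
Consequently, $\tX$ is a knockoff copy of $X$.
\end{theorem}

\begin{proof}
After line 1, the pair $(X,Z)$ has law \eqref{eq:hmm}. Line 2 reads only $Z$,
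and line 3 reads only $\tZ$. Hence, by \eqref{eq:joint},
\begin{equation}\label{eq:full}
  \Prob{X=x,\,\tX=\tx,\,Z=z,\,\tZ=\tz}
  = g_{p+1}(*)\prod_{j=1}^{p}
    \Big[g_j(z_j)\,f_j(x_j|z_j)\Big]\Big[g_j(\tz_j)\,f_j(\tx_j|\tz_j)\Big].
\end{equation}
Swapping $(x_j,z_j)$ with $(\tx_j,\tz_j)$ for $j\in S$ leaves the functions
$g_1,\dots,g_{p+1}$ unchanged, and merely interchanges the two brackets at each
site of $S$. So \eqref{eq:full} is invariant. Summing over $(z,\tz)$ gives the
last claim.
\end{proof}

\subsection{Drawing the hidden path}

Theorem~\ref{thm:main} holds however line 1 is carried out. For completeness, we
verify the classical forward-backward method used for this purpose in
\cite[Section~4.3]{sesia2017}. Given $x$ with $\Prob{X=x}>0$, set $\M_0=q_1$ and
\[
  \alpha_j(k)=\M_{j-1}(k)\,f_j(x_j|k),
  \qquad
  \M_j(k)=\sum_{l\in\mathcal{Z}}\alpha_j(l)\,Q_{j+1}(k|l),
  \qquad j=1,\dots,p.
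\]
Expanding the sums shows that $\M_j(k)=\Prob{X_{1:j}=x_{1:j},\,Z_{j+1}=k}$, and
in particular $\M_p(*)=\Prob{X=x}$. The method draws $z_p,\dots,z_1$ in this
order, choosing $z_j$ with probability
$\alpha_j(z_j)\,Q_{j+1}(z_{j+1}|z_j)/\M_j(z_{j+1})$. Along a path with
$\Prob{X=x,Z=z}>0$ all denominators are positive, and the probability of drawing
that path telescopes:
\[
  \prod_{j=1}^{p}\frac{\M_{j-1}(z_j)\,f_j(x_j|z_j)\,Q_{j+1}(z_{j+1}|z_j)}{\M_j(z_{j+1})}
  =\frac{\Prob{X=x,\,Z=z}}{\Prob{X=x}}.
\]
These probabilities add up to one, so the output has the required law.

\section{Discussion}

The exchangeability of HMM knockoffs comes down to one observation: the factors
that contain $z_{j+1}$ after step $j$, apart from the next transition, form the
weight $g_{j+1}$ used to draw its copy. We close with three remarks on the scope
of this argument.

\begin{itemize}[leftmargin=*]
\item \textbf{Continuous emissions.} If each $f_j(\cdot\,|k)$ is a density with
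  respect to a $\sigma$-finite measure that does not depend on $k$, then
  \eqref{eq:full} is a joint density and the proof is unchanged.
\item \textbf{Multiple knockoffs.} Several simultaneous copies can be obtained
  from a variant of SCIP \cite{gimenez2019b}. Our computation covers this case
  as well. Write $z^{(0)}=z$, draw $z_j^{(1)},\dots,z_j^{(m)}$ independently
  from $\pi_j$, and update with
  $g_{j+1}(k)=\N_j(k)^{-m}\prod_{r=0}^{m}Q_{j+1}(k|z_j^{(r)})$. The same
  regrouping gives the joint law
  $g_{p+1}(*)\prod_{j=1}^{p}\prod_{r=0}^{m}g_j(z_j^{(r)})$, which is invariant
  under separate permutations of the $m+1$ values at each site.
\item \textbf{Limitations.} The proof uses the Markov structure, so it does not
  replace the theorems of \cite{candes2018,bates2021} for arbitrary
  distributions. Since the sampler is the same, its cost and its statistical
  power are also the same.
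\end{itemize}

\section*{Appendix: recovering the connection with SCIP}

The SCIP scheme draws $\tZ_j$ from the conditional law of $Z_j$ given
$(Z_{-j},\tZ_{1:(j-1)})$, conditionally independently of $Z_j$. Here $Z_{-j}$
denotes $Z$ without its $j$th entry. The following statement is
\cite[Proposition~1]{sesia2017}. It is not used above.

\begin{prop}[Identification with SCIP]
For a Markov chain, Algorithm~\ref{alg:mc} coincides with SCIP.
\end{prop}

\begin{proof}
Applying \eqref{eq:key} at the first $j-1$ sites only, we get
\[
  \Prob{Z=z,\,\tZ_{1:(j-1)}=\tz_{1:(j-1)}}
  =\Bigg[\prod_{i<j} g_i(z_i)\,g_i(\tz_i)\Bigg]\,
   g_j(z_j)\prod_{i=j}^{p}Q_{i+1}(z_{i+1}|z_i).
\]
The functions $g_1,\dots,g_j$ are determined by the sites before $j$. As a
function of $z_j$, the right-hand side is therefore proportional to
$g_j(z_j)\,Q_{j+1}(z_{j+1}|z_j)$. So the conditional law of $Z_j$ given
$(Z_{-j},\tZ_{1:(j-1)})$ is $\pi_j$. This is the law from which
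Algorithm~\ref{alg:mc} draws $\tZ_j$, and it does not involve $z_j$.
\end{proof}

\end{document}
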